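\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Short Proofs for Cycle Costs and Random Walk Times in Finite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the selection of target nodes for a random walk, studied by Clark, Alomair, Bushnell, and Poovendran. For a finite Markov decision process with unit costs, their main theorem bounds the optimal average cost per cycle, taken to be independent of the initial state, whenever a certain linear system is infeasible. We prove it by changing one action in a cheapest terminating plan and summing one inequality along the walk. No optimality equation, duality theorem, or ergodic theorem is used. We also recover their supermodular volume function and their greedy guarantee, the latter assuming exact volume evaluations. Zero volume certifies the cost bound only when the bounding box is large enough, and we give a sharp radius for communicating processes. The lemma used for the volume also yields their results on the hitting, commute, and cover times of any walk whose law does not depend on the targets.
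\end{abstract}

\section{Introduction}
\label{sec:intro}

The performance of many networked systems is measured by how quickly, or how often, a random walk visits a set of target nodes. When the law of the walk is fixed, the usual measures are the hitting, commute, and cover times. When a controller steers the walk, as in a Markov decision process (MDP), a natural measure is the long-run number of steps per visit, called the average cost per cycle (ACPC).

There are exponentially many target sets, so choosing one calls for additional structure. Clark, Alomair, Bushnell, and Poovendran \cite{CABP} found this structure in submodularity. Their main theorem states that the ACPC is at most $\lambda$ if an associated linear system has no solution \cite[Thm.~2]{CABP}. They then show that the volume of the solution set within a box is supermodular in the targets, and reduce it to zero greedily \cite[Prop.~2, Thm.~3]{CABP}. Separately, they treat walks with a fixed law through maxima and minima of stopping times \cite[Prop.~7]{CABP}.

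Their proof of the main theorem doubles the state space and applies the ACPC optimality equation of \cite{DSBR}. That equation rests in turn on a reduction to first-return chains and on average-cost dynamic programming. In this paper, we prove the theorem directly from the definition of the ACPC. Our contributions are the following.
\begin{itemize}
\item We prove the ACPC criterion by one extremal choice from a finite set, followed by a telescoping sum. For every finite MDP with unit costs, we obtain a deterministic stationary policy that meets the bound from some initial state. This gives the theorem of \cite{CABP}, where the optimal ACPC is taken to be independent of that state. For communicating MDPs, we show directly that one policy meets the bound from all states.

\item We prove supermodularity of the volume without discretization, and the greedy guarantee, for exact volume evaluations, by a union bound. In \cite{CABP}, zero volume is said to bound the ACPC for a box of any radius. This fails for small boxes. We prove it for all sufficiently large ones, and for communicating MDPs for any radius above half the diameter.

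\item We obtain the results for walks with a fixed law, possibly non-stationary, from the same lemma that handles the volume.
\end{itemize}
The only outside result we use, beyond elementary probability, is Azuma's inequality. The reachability, joint optimization, and controlled hitting time formulations of \cite{CABP} are not treated here.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:mdp} treats controlled walks, Section~\ref{sec:fixed} treats walks with a fixed law, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The ACPC problem for a given target set was analyzed in \cite{DSBR} for communicating MDPs. The criterion of \cite{CABP} can also be derived from the linear programming theory of average-cost MDPs \cite{HK,Puterman}. On that route, duality produces state--action frequencies, an extreme-point argument turns them into a recurrent class of a deterministic policy, and an ergodic theorem relates them to the walk. Our proof never introduces frequencies. It uses the hypothesis at a single vector, and the violated inequality supplies the policy.

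The ingredients are classical. Lemma~\ref{lem:switch} is a stochastic relative of the fact that a digraph has a feasible potential or a negative cycle \cite[Ch.~8]{Schrijver}. Its proof combines Howard's policy improvement \cite{Howard} with the proper policies of Bertsekas and Tsitsiklis \cite{BT}. The closest treatment is that of Guillot and Stauffer \cite{GS}, who study negative transition cycles by linear programming and also add a terminating action at each state. Summing a drift inequality, as in Lemma~\ref{lem:drift}, is standard; see \cite{BMSS} for a recent use. Bounding the range of a potential by the diameter is an idea used in \cite{JOA}. Our greedy analysis is the set cover argument of \cite{Johnson}, which replaces the appeal in \cite{CABP} to Wolsey's theorem \cite{Wolsey}. What we contribute is the short route through these ideas.

For walks with a fixed law, supermodularity of commute and hitting times appears in \cite{CBP,CABP14}. The shortest earlier argument we know observes that a maximum is submodular on each sample path and then takes expectations. It is contained in the proof of \cite[Prop.~7]{CABP} and is used in \cite[Thm.~4.1]{APM}. That argument already takes only a few lines, and we do not claim to shorten it in isolation. The saving here is that one lemma serves both settings. This lemma is the familiar submodularity of coverage, which goes back at least to Choquet \cite{Choquet}.

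\section{Background and Preliminaries}
\label{sec:prelim}

This section defines the walk times and the ACPC, and records the one fact about submodularity that we need.

\subsection{Random Walk Times}

Let $V$ be a set of $n$ nodes. A random walk is any $V$-valued process $X_1,X_2,\ldots$. Times take values in $\{1,2,\ldots,\infty\}$, so that $\min\emptyset=\infty$ and $\max\emptyset=1$.

\begin{definition}
\label{def:times}
The hitting, commute, and cover times of $S\subseteq V$ are the respective expectations of
\begin{align*}
\nu(S)&=\min\{t: X_t\in S\},\\
\kappa(S)&=\min\{t: t>\nu(S),\ X_t=X_1\},\\
\phi(S)&=\min\{t: S\subseteq\{X_1,\ldots,X_t\}\}.
\end{align*}
\end{definition}

We use Azuma's inequality \cite{Azuma} in the following form. If $(M_N)$ is a martingale with $M_0=0$ whose increments are at most $B>0$ in absolute value, then for $x>0$,
\begin{equation}
\label{eq:azuma}
\Pr(M_N>x)\le \exp\left(-x^2/(2NB^2)\right).
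\end{equation}

\subsection{Markov Decision Processes}

An MDP has a finite nonempty set $A_i$ of actions at each $i\in V$, and transition probabilities $P(i,a,j)$. An uncontrolled state is given a single action. For $h\in\mathbb{R}^V$, write
$$P_ah(i)=\sum_{j\in V}P(i,a,j)h(j).$$
A \emph{policy} $\mu$ chooses an action $\mu(i)\in A_i$ at each state, and we put $P_\mu h(i)=P_{\mu(i)}h(i)$. Thus our policies are deterministic and stationary. Since we prove upper bounds on the optimal cost, these bounds remain valid if more policies are allowed. A set is \emph{$\mu$-closed} if the walk cannot leave it under $\mu$.

\begin{definition}
For a target set $S$, let $C_N=1+|\{t\le N: X_t\in S\}|$. The ACPC of $\mu$ from $s$, with unit costs, is
$$J_\mu(s)=\limsup_{N\to\infty}\mathbf{E}\left(N/C_N \mid X_1=s\right).$$
We set
$$\underline{J}(S)=\min_\mu\min_s J_\mu(s),\qquad \overline{J}(S)=\min_\mu\max_s J_\mu(s).$$
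\end{definition}

The count starts at $1$ as in \cite{DSBR}, and unit costs are the case studied in \cite{CABP}. That paper also writes the ACPC without the expectation. Our proofs apply equally if $J_\mu(s)$ is the essential supremum of $\limsup_N N/C_N$. In \cite{CABP}, ``the ACPC'' is an optimal value common to all initial states, and it is therefore at most $\underline{J}(S)$.

Draw an arc from $i$ to $j$ if $P(i,a,j)>0$ for some $a$. The MDP is \emph{communicating} if this digraph is strongly connected. In that case, for each nonempty $U\subseteq V$, some policy reaches $U$ from every state in finite expected time: outside $U$, choose an action that can decrease the graph distance to $U$. Hence the \emph{diameter}
$$D=\max_{i,j}\min_\mu \mathbf{E}(\text{number of steps from $i$ to $j$ under $\mu$})$$
of a communicating MDP is finite.

\subsection{Submodularity}

Let $W$ be finite, and write $S+v$ for $S\cup\{v\}$. A function $f:2^W\to[0,\infty]$ is \emph{submodular} if
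$$f(S+v)+f(T)\ge f(T+v)+f(S)$$
whenever $S\subseteq T$ and $v\notin T$. It is \emph{supermodular} if the reverse inequality holds. This form of the definition permits infinite values.

\begin{lemma}
\label{lem:cover}
Let $B_i$, $i\in W$, be measurable subsets of a measure space $(\Omega,m)$. Then $u(S)=m(\bigcup_{i\in S}B_i)$ is nondecreasing and submodular, and $w(S)=m(\bigcap_{i\in S}B_i)$ is nonincreasing and supermodular. Here the empty intersection is $\Omega$.
\end{lemma}

\begin{IEEEproof}
We have
\begin{align*}
u(S+v)&=u(S)+m\bigl(B_v\setminus\textstyle\bigcup_{i\in S}B_i\bigr),\\
w(S)&=w(S+v)+m\bigl((\textstyle\bigcap_{i\in S}B_i)\setminus B_v\bigr).
\end{align*}
In each line, the last set shrinks as $S$ grows.
\end{IEEEproof}

\section{Random Walks on Markov Decision Processes}
\label{sec:mdp}

We prove the ACPC criterion first, and then its consequences for target selection. Throughout this section, $\lambda>0$.

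\subsection{Bounding the Average Cost Per Cycle}

Charge $1$ for each step and refund $\lambda$ for each visit to $S$. The net cost at state $i$ is then $c(i)=1-\lambda\mathbf{1}\{i\in S\}$. Consider the system
\begin{equation}
\label{eq:system}
h(i)\le c(i)+P_ah(i)\qquad\text{for all } i\in V,\ a\in A_i.
\end{equation}
The hypothesis of \cite[Thm.~2]{CABP} is exactly that (\ref{eq:system}) is infeasible.

\begin{theorem}
\label{thm:main}
If no $h\in\mathbb{R}^V$ satisfies (\ref{eq:system}), then $\underline{J}(S)\le\lambda$. If the MDP is also communicating, then $\overline{J}(S)\le\lambda$.
\end{theorem}

The second conclusion needs some assumption on the MDP, as is shown by two absorbing states, one of them a target, and $\lambda=2$.

The proof has two steps. The first finds a closed set on which the inequality in (\ref{eq:system}) is reversed.

\begin{lemma}
\label{lem:switch}
If (\ref{eq:system}) is infeasible, then there are a vector $h$, a policy $\mu$, and a nonempty $\mu$-closed set $U$ such that
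\begin{equation}
\label{eq:drift}
h(i)\ge c(i)+P_\mu h(i)\qquad\text{for all } i\in U.
\end{equation}
\end{lemma}

\begin{IEEEproof}
A \emph{plan} $\sigma$ assigns to each state either an action or the instruction ``stop.'' Let $Q_\sigma$ be the matrix with rows $P(i,\sigma(i),\cdot)$, and $c_\sigma$ the vector with entries $c(i)$, both set to zero at stopping states. Call $\sigma$ \emph{proper} if, under $\sigma$, every state can reach a stopping state. In that case all row sums of $Q_\sigma^n$ are below $1$. The expected total cost
$$h_\sigma=\sum_{t\ge0}Q_\sigma^tc_\sigma$$
therefore converges, and $h_\sigma=c_\sigma+Q_\sigma h_\sigma$.

There are finitely many plans, and stopping everywhere is proper. Choose a proper $\sigma$ that minimizes $\sum_j h_\sigma(j)$, and put $h=h_\sigma$. By hypothesis, $h$ violates (\ref{eq:system}) at some pair $(i,a)$. Change $\sigma(i)$ to $a$, and call the new plan $\tau$. The vector
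$$e=h-c_\tau-Q_\tau h$$
is positive at $i$ and zero elsewhere. If $\tau$ were proper, then
$$h-h_\tau=\sum_{t\ge0}Q_\tau^te\ge e,$$
contrary to the choice of $\sigma$.

So the set $U$ of states that cannot reach a stopping state under $\tau$ is nonempty. It contains no stopping state and is closed under $\tau$. For any policy $\mu$ that agrees with $\tau$ on $U$, the inequality $e\ge0$ gives (\ref{eq:drift}).
\end{IEEEproof}

The second step sums (\ref{eq:drift}) along the walk.

\begin{lemma}
\label{lem:drift}
Suppose that (\ref{eq:drift}) holds on a $\mu$-closed set $U$, and run $\mu$ from $s\in U$. Then $J_\mu(s)\le\lambda$, and $\limsup_N N/C_N\le\lambda$ almost surely.
\end{lemma}

\begin{IEEEproof}
Fix $B>\max h-\min h$. The sums
$$M_N=\sum_{t=1}^N\bigl(h(X_{t+1})-P_\mu h(X_t)\bigr)$$
form a martingale with increments bounded by $B$. The walk stays in $U$, so (\ref{eq:drift}) gives
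$$N-\lambda C_N\le\sum_{t=1}^Nc(X_t)\le h(X_1)-h(X_{N+1})+M_N.$$
Hence, for large $N$, on the event $M_N\le N^{2/3}$ we have
$$\frac{N}{C_N}\le\frac{\lambda N}{N-B-N^{2/3}}=\lambda+o(1).$$
By (\ref{eq:azuma}), the complementary event has probability at most $p_N=\exp(-N^{1/3}/(2B^2))$. Since $C_N\ge1$, it contributes at most $Np_N\to0$ to $\mathbf{E}(N/C_N)$. Since $\sum_Np_N<\infty$, it almost surely occurs for only finitely many $N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:switch} and~\ref{lem:drift} give $\underline{J}(S)\le\lambda$.

If the MDP is communicating, choose $\mu$ outside $U$ so that the expected number $d(i)$ of steps from $i$ to $U$ is finite for all $i$. For $i\notin U$, redefine $h(i)=\max_Uh+d(i)$. At these states,
$$c(i)+P_\mu h(i)\le 1+\max_Uh+P_\mu d(i)=h(i).$$
The inequalities on the closed set $U$ are unaffected. Thus (\ref{eq:drift}) holds on all of $V$, and Lemma~\ref{lem:drift} gives $\overline{J}(S)\le\lambda$.
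\end{IEEEproof}

\subsection{Supermodularity of the Volume}

Fix a radius $\zeta>0$. Following \cite{CABP}, let $\mathcal{P}(\lambda,S)$ be the set of solutions of (\ref{eq:system}) with $\|h\|_\infty\le\zeta$, and let $r_\lambda(S)$ be its volume. Adding a target $i$ tightens only the inequalities at $i$. Hence, as subsets of $\mathcal{P}(\lambda,\emptyset)$,
\begin{equation}
\label{eq:intersection}
\mathcal{P}(\lambda,S)=\bigcap_{i\in S}\mathcal{P}(\lambda,\{i\}).
\end{equation}

\begin{proposition}
\label{prop:volume}
\begin{enumerate}
\item[(a)] For every $\zeta>0$, the function $r_\lambda$ is nonincreasing and supermodular.
\item[(b)] There is a number $\zeta_0$, depending only on the MDP and $\lambda$, such that $\zeta>\zeta_0$ and $r_\lambda(S)=0$ imply $\underline{J}(S)\le\lambda$.
\item[(c)] If the MDP is communicating, then $\zeta>D/2$ and $r_\lambda(S)=0$ imply $\overline{J}(S)\le\lambda$.
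\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Part (a) is Lemma~\ref{lem:cover} applied to (\ref{eq:intersection}).

For (b), suppose that $\underline{J}(S)>\lambda$, and choose $\theta\in(0,1)$ with $\underline{J}(S)>\lambda/\theta$. By Theorem~\ref{thm:main}, some $h$ solves (\ref{eq:system}) with $\lambda/\theta$ in place of $\lambda$. Then $\theta h$ solves (\ref{eq:system}) for $\lambda$, with slack at least $1-\theta$ in every inequality. So $r_\lambda(S)>0$ whenever $\zeta>\|h\|_\infty$. There are finitely many sets $S$, which proves (b).

For (c), suppose that $\overline{J}(S)>\lambda$, and obtain $h$ in the same way. Since $h(i)\le1+P_ah(i)$ for all $i$ and $a$, the process $h(X_t)+t$ is a submartingale under every policy. Start at $i$, and follow a policy that reaches $j$ in at most $D$ expected steps. Stopping at $j$ gives $h(i)\le h(j)+D$. Adding a constant to $h$ preserves (\ref{eq:system}), so we may take $\|h\|_\infty\le D/2<\zeta$. Thus $r_\lambda(S)>0$.
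\end{IEEEproof}

The statement of \cite[Prop.~2]{CABP} places no restriction on $\zeta$, but one is necessary. Consider the deterministic cycle $1\to2\to\cdots\to n\to1$ with $n\ge2$ and $S=\{1\}$. Its ACPC is $n$ and its diameter is $D=n-1$. Given $\zeta<D/2$, choose $\lambda$ with $2\zeta+1<\lambda<n$. The inequality at state $1$ requires $h(2)-h(1)\ge\lambda-1>2\zeta$. Hence $r_\lambda(S)=0$, although the ACPC exceeds $\lambda$. In particular, the threshold $D/2$ in (c) cannot be lowered in general.

\subsection{Greedy Selection of the Target Set}

The inner loop of \cite[Alg.~2]{CABP} starts from $S_0=\emptyset$. While $r_\lambda(S_t)>0$, it sets $S_{t+1}=S_t+v$, where $v$ minimizes $r_\lambda(S_t+v)$. As in the analysis in \cite{CABP}, the values of $r_\lambda$ are taken to be exact.

\begin{theorem}
\label{thm:greedy}
Let $\zeta>0$, and suppose that $r_\lambda(S^\ast)=0$ for some set $S^\ast$ of size $k$. With exact evaluations of $r_\lambda$, the greedy loop stops at a set $S_T$ of size
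\begin{equation}
\label{eq:greedy}
T\le 1+k\ln\frac{r_\lambda(\emptyset)}{r_\lambda(S_{T-1})}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The origin is interior to $\mathcal{P}(\lambda,\emptyset)$, so $r_\lambda(\emptyset)>0$ and $k\ge1$. By (\ref{eq:intersection}), almost every point of $\mathcal{P}(\lambda,S_t)$ lies outside $\mathcal{P}(\lambda,\{v\})$ for some $v\in S^\ast$. One of these $k$ targets therefore removes at least a fraction $1/k$ of the volume, and
$$r_\lambda(S_{t+1})\le(1-1/k)\,r_\lambda(S_t).$$
Each step thus adds a new target, so the loop stops. Finally, $0<r_\lambda(S_{T-1})\le \exp(-(T-1)/k)\,r_\lambda(\emptyset)$, which is (\ref{eq:greedy}).
\end{IEEEproof}

Since $S_{T-1}$ is $S_T$ with one element removed, dividing (\ref{eq:greedy}) by $k$ gives the bound of \cite[Thm.~3]{CABP},
$$\frac{|S_T|}{|S^\ast|}\le1+\ln\frac{r_\lambda(\emptyset)}{\min_{v\in S_T}r_\lambda(S_T\setminus\{v\})},$$
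where the right side is infinite if the denominator vanishes.

The outer loop of that algorithm bisects $[0,\lambda_{\max}]$ down to a tolerance $\delta<\lambda_{\max}$. Each round only needs to decide whether the greedy loop stops within $k$ steps, which takes at most $kn$ evaluations. The bisection therefore needs at most $kn\lceil\log_2(\lambda_{\max}/\delta)\rceil$ evaluations. Fixing $\delta$ and charging $O(n^5)$ per evaluation, as \cite{CABP} does, gives its running time $O(kn^6\log\lambda_{\max})$. That charge comes from an algorithm for approximate volume, so we assert this running time only in the same cost model.

\section{Walk Times with a Fixed Distribution}
\label{sec:fixed}

We now suppose that the law of the walk does not depend on $S$. No Markov or stationarity assumption is made.

\subsection{General Result}

The next proposition contains \cite[Prop.~7]{CABP}, where the variables are stopping times.

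\begin{proposition}
\label{prop:times}
Let $Z_i$, $i\in W$, be finitely many random variables on one probability space, with values in $\{1,2,\ldots,\infty\}$. Then $f(S)=\mathbf{E}(\max_{i\in S}Z_i)$ is nondecreasing and submodular, and $g(S)=\mathbf{E}(\min_{i\in S}Z_i)$ is nonincreasing and supermodular.
\end{proposition}

\begin{IEEEproof}
Let $m$ be the product of the probability measure with counting measure on $\{1,2,\ldots\}$, and let $B_i=\{(\omega,t):t<Z_i(\omega)\}$. Then
$$f(S)=1+m\Bigl(\bigcup_{i\in S}B_i\Bigr),\qquad g(S)=1+m\Bigl(\bigcap_{i\in S}B_i\Bigr),$$
and Lemma~\ref{lem:cover} applies.
\end{IEEEproof}

\subsection{Hitting, Commute, and Cover Times}

\begin{theorem}
For any walk whose law does not depend on $S$, the hitting and commute times are nonincreasing and supermodular in $S$. The cover time is nondecreasing and submodular in $S$.
\end{theorem}

\begin{IEEEproof}
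By Definition~\ref{def:times}, we have $\nu(S)=\min_{i\in S}\nu(\{i\})$, $\kappa(S)=\min_{i\in S}\kappa(\{i\})$, and $\phi(S)=\max_{i\in S}\nu(\{i\})$. Apply Proposition~\ref{prop:times}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

This paper gave a direct proof of the ACPC criterion of \cite{CABP} for finite MDPs with unit costs. If the linear system is infeasible, then a cheapest terminating plan admits an improving action. The modified plan cannot terminate from every state, and on the states from which it never stops it spends at most $\lambda$ steps per visit in the long run. In a communicating MDP, every state can be led to those states. The supermodularity of the volume and the results on walks with a fixed law both follow from measuring unions and intersections of fixed sets.

\begin{thebibliography}{99}

\bibitem{CABP} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``On the structure and computation of random walk times in finite graphs,'' arXiv:1709.01633, 2017.

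\bibitem{DSBR} X.~C. Ding, S.~L. Smith, C.~Belta, and D.~Rus, ``Optimal control of Markov decision processes with linear temporal logic constraints,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014. See also arXiv:1103.4342.

\bibitem{HK} A.~Hordijk and L.~C.~M. Kallenberg, ``Linear programming and Markov decision chains,'' \emph{Management Sci.}, vol.~25, 1979.

\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Howard} R.~A. Howard, \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, ``An analysis of stochastic shortest path problems,'' \emph{Math. Oper. Res.}, vol.~16, 1991.

\bibitem{GS} M.~Guillot and G.~Stauffer, ``The stochastic shortest path problem: A polyhedral combinatorics perspective,'' arXiv:1702.03186, 2017.

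\bibitem{BMSS} A.~Bahari Kordabad, R.~Majumdar, V.~R. Sathiyanarayana, and S.~Soudjani, ``Complete certificates for long-run average costs,'' arXiv:2611.36435, 2026.

\bibitem{JOA} T.~Jaksch, R.~Ortner, and P.~Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

\bibitem{Johnson} D.~S. Johnson, ``Approximation algorithms for combinatorial problems,'' \emph{J. Comput. System Sci.}, vol.~9, 1974.

\bibitem{Wolsey} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, 1982.

\bibitem{CBP} A.~Clark, L.~Bushnell, and R.~Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

\bibitem{CABP14} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

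\bibitem{APM} J.~D. Allagan, K.~Pereyra, and W.~A. Massey, ``Discounted hitting domination on graphs with submodularity, complexity and exact algorithms,'' arXiv:2609.31535, 2026.

\bibitem{Choquet} G.~Choquet, ``Theory of capacities,'' \emph{Ann. Inst. Fourier}, vol.~5, 1954.

\bibitem{Azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, 1967.

\end{thebibliography}

\end{document}
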